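# A Kolmogorov superposition theorem for transformers and maps between measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer moves each token by an in-context map, that is, a function of the token and of the distribution of all tokens. Furuya, de Hoop and Lassas characterized the maps between measures that come from a continuous in-context map, and deduced that they are limits of deep transformers. We show that no limit is needed if the feed-forward maps and attention scores may be arbitrary continuous functions, as the building blocks in Kolmogorov's superposition theorem are. A support-preserving map has a continuous in-context map if and only if it is *equal* to such a transformer with positional encoding. Four attention layers and a width linear in the token dimensions suffice. One network serves all context lengths and the mean-field limit, and its first two layers do not depend on the map. Without positional encoding, we obtain exact representations on compact families of absolutely continuous measures, and on all measures if the network acts on pairs of tokens. Consequently, every continuous function of a probability measure on a compact subset of $\mathbb R^d$ is a finite superposition of addition, continuous functions of one variable, and integration against the measure. Every map in the class is also a marginal of a Vlasov flow with a two-body interaction.

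## 1 Introduction

A transformer [25] applies one finite list of functions to contexts of every length. Its natural domain is therefore the infinite-dimensional space of probability measures on the tokens. Furuya, de Hoop and Lassas [11] asked which maps between measures are transformers. They found an intrinsic description of the maps given by a continuous in-context map, and showed that transformers approximate them. This leaves open whether the maps are themselves finite compositions of attention layers and tokenwise maps. It is the question of Hilbert's thirteenth problem, asked of functions of a measure.

**Transformers as maps between measures.** Attention was formulated on measures in [23, 26]. Furuya, de Hoop and Peyré [12] proved that transformers of fixed width approximate all continuous in-context maps, with a depth that depends on the map and on the accuracy. Lavenant and Savaré [20] studied the existence and regularity of in-context maps for transformations that do not split atoms, and obtained approximation results for Lipschitz transformations. Furuya, Nelsen and Cole [13] approximated arbitrary continuous operators on compact families of measures that satisfy a level set condition. In all these works, the passage from an in-context map to a network is an approximation.

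**Exact representation.** Kolmogorov [19] wrote every continuous function of $n$ variables in terms of addition and continuous functions of one variable. Ostrand [22] extended the theorem to finite-dimensional compact metric spaces, and Sternfeld [24] showed that the number of terms is governed by the dimension. For symmetric functions of $n$ tokens, sum-pooling gives an exact representation [28], but its width must be at least $n$ [27]. The closest result for attention is due to Jiang and Li [15]. For a fixed sequence length, they derive from Kolmogorov's theorem an exact representation by a softmax layer with a continuous score, whose inner dimension grows with the length. De Feo [8] realizes shallow networks exactly by transformers, again for a fixed length and with a size that grows with it. We know of no earlier exact representation of all continuous in-context maps by a network of finite size.

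### 1.1 Our contributions

Theorem 1 identifies the class of maps studied in [11] with the support-preserving transformers that have continuous components and positional encoding. The depth is four and the width is $O(d+d')$, where $d$ and $d'$ are the dimensions of the input and output tokens. The derivative condition of [11] is thus the exact condition for being a network of this kind.

Theorem 2 removes the positional encoding in two settings. It yields a superposition theorem on the whole space of probability measures (Corollary 1). Proposition 1 shows that sum-pooling and finite-rank attention cannot give the representation of Theorem 1.

Corollary 2 complements the observation in [11] that Vlasov flows belong to the class: every map in the class is a marginal of such a flow.

Our scores are continuous functions of the query and the key, and are not required to be bilinear. We do not settle the bilinear case. Nor do we settle the case of single tokens without positional encoding on the whole space of measures.

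### 1.2 Notation

Throughout, $\Omega\subset\mathbb R^d$ is compact and nonempty, and $C$ denotes absolute constants. For a compact set $P$, the space $\mathcal P(P)$ of probability measures carries the weak topology, which is compact and is metrized by $W_1$. Norms of functions are supremum norms. Cardinalities take values in $\mathbb N\cup\{\infty\}$. For $l\ge1$ we put
$$
\beta_l(t)=\big(1-|l+\log_2t|\big)_+\quad(t>0),\qquad \beta_l(0)=0.
$$
The function $\beta_l$ is continuous and is positive exactly on $(2^{-l-1},2^{-l+1})$. At most two of these functions are nonzero at any point, and $\sum_l\beta_l=1$ on $(0,1/2]$. The classical theorems that we use are stated in Appendix A.

## 2 Definitions and basic properties

### 2.1 Support-preserving maps and continuous transformers

Following [11], a map $f:\mathcal P(\Omega)\to\mathcal P(\mathbb R^{d'})$ is *support-preserving* if it sends each $\frac1n\sum_i\delta_{x_i}$ to some $\frac1n\sum_i\delta_{y_i}$ with $y_i=y_j$ whenever $x_i=x_j$. An *in-context map* $G:\mathcal P(\Omega)\times\Omega\to\mathbb R^{d'}$ defines the support-preserving map $f_G(\mu)=G(\mu)_\#\mu$. In-context maps are composed by
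$$
(G_2\diamond G_1)(\mu,x)=G_2\big(G_1(\mu)_\#\mu,\ G_1(\mu,x)\big).
$$

**Definition 1.** An *attention layer* of width $D$ is a map
$$
\Gamma(\lambda,z)=z+\sum_{h=1}^HW^h\,\frac{\int e^{S^h(z,z')}\,V^hz'\,d\lambda(z')}{\int e^{S^h(z,z')}\,d\lambda(z')},\qquad z\in\mathbb R^D,
$$
where $H\le D$, $V^h\in\mathbb R^{1\times D}$, $W^h\in\mathbb R^{D\times1}$, and the scores $S^h:\mathbb R^D\times\mathbb R^D\to\mathbb R$ are continuous. A *continuous transformer* of depth $L$ and width $D$ is a composition
$$
T=F_L\diamond\Gamma_L\diamond\dots\diamond F_1\diamond\Gamma_1\diamond F_0
$$
of such layers with context-free continuous maps $F_\ell$ between Euclidean spaces, called feed-forward maps.

For every compact input set $P$, the map $T$ is continuous on $\mathcal P(P)\times P$. Scores given by a nonlinear function of the query and the key go back to [3].

We give the $i$-th of $n$ tokens the positional encoding $(i/n,1/n)$. These encodings lie in the compact set
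$$
\Theta=\{(i/n,1/n):1\le i\le n<\infty\}\cup\big([0,1]\times\{0\}\big).
$$
Let $\sigma$ be the uniform measure on $[0,1]\times\{0\}$.

**Definition 2.** The set $\mathcal K_{\rm pos}\subset\mathcal P(\Omega\times\Theta)$ of *ordered contexts* consists of the sequences
$$
\lambda=\frac1n\sum_{i=1}^n\delta_{(x_i,\,i/n,\,1/n)},\qquad n\ge1,\quad x_i\in\Omega,
$$
and of the mean-field contexts, which are the measures with $\Theta$-marginal $\sigma$. The $\Omega$-marginal of $\lambda$ is denoted by $\mu_\lambda$.

The set $\mathcal K_{\rm pos}$ is compact, because the $\Theta$-marginals of sequences converge to $\sigma$ as $n\to\infty$.

### 2.2 Features and kernel steps

We treat all settings at once. Fix compact sets $P\subset\mathbb R^m$ and $\mathcal K\subset\mathcal P(P)$. A *feature* is a continuous map $g$ from $\mathcal K\times P$ to a Euclidean space. Its *mean* is
$$
\bar g(\lambda)=\int g(\lambda,q)\,d\lambda(q).
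$$
A *state* is a feature $z(\lambda,p)$ whose first $m$ coordinates are $p$.

We say that $z$ *determines* a feature $g$ if $g$ is constant on the fibers of $z$. A continuous surjection between compact metric spaces is a quotient map. So in this case Tietze's theorem gives a continuous map $\hat g$ between Euclidean spaces with
$$
g=\hat g\circ z. \tag{1}
$$

**Definition 3.** A *kernel step* of size $r$ replaces a state $z$ by the state
$$
\Big(z(\lambda,p),\ \int K\big(z(\lambda,p),z(\lambda,q)\big)\,d\lambda(q)\Big),
$$
where $K$ is a continuous function with values in $\mathbb R^r$.

A sequence of nonnegative scalar features has *overlap* $c$ if at most $c$ of them are nonzero at each point. The first lemma says that one step can deliver infinitely many different means, as long as each token asks for only a few.

**Lemma 1.** *Let the state $z$ determine a sequence $(\rho_i)_{i\ge1}$ of overlap $c$ and features $g_i$ with values in $\mathbb R^r$. Then a kernel step of size $cr$ produces a state that determines $\rho_i\bar g_i$ for every $i$.*

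A state is *balanced of order $m'$* if it determines features $u,v$ with values in $\mathbb R^{m'}$ such that, for every $\lambda\in\mathcal K$:

- $\bar v(\lambda)=0$;
- $u\cdot v$ has a constant value $\gamma(\lambda)$ on $\operatorname{supp}\lambda$;
- $\gamma(\lambda)\ne0$ unless $\lambda$ is a Dirac mass.

Kernel steps preserve this property, and it allows us to undo the softmax normalization exactly.

**Lemma 2.** *(i) A kernel step of size $r$ on a balanced state of order $m'$ and dimension $n$ can be carried out by one attention layer of width at most $C(n+m'r)$, placed between two feed-forward maps.*

*(ii) The state $(p,\bar p,\overline{|p|^2})$ is computed in the same way by one attention layer of width at most $Cm$. It is balanced of order $m+1$.*

### 2.3 Rankings

Fix a linear map $\varpi:\mathbb R^m\to\mathbb R^m$ such that $\lambda\mapsto\varpi_\#\lambda$ is injective on $\mathcal K$, and put
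$$
n(\lambda)=\#\operatorname{supp}\varpi_\#\lambda.
$$
We take $\varpi$ to be the identity, except when tokens are pairs.

**Definition 4.** A *ranking* of overlap $c$ is a sequence $(J_k)_{k\ge1}$ of overlap $c$ such that, for each $\lambda\in\mathcal K$, there is $N(\lambda)\in\mathbb N\cup\{\infty\}$ with $N(\lambda)\ge n(\lambda)$ and
$$
\bar J_k(\lambda)>0\iff k\le N(\lambda).
$$

**Motivation.** The tokens at which $J_k>0$ act together as processor number $k$. A measure with $n$ atoms has $O(mn)$ parameters, so Kolmogorov's theorem requires $O(mn)$ inner sums for it. A ranking supplies at least $n$ processors, and each of them then has to store only $O(m)$ sums. This is why the width need not grow with the context.

It is enough to find processors in any order.

**Lemma 3.** *Let the state $z$ determine a sequence $(\chi_\alpha)_{\alpha\ge1}$ of overlap $c$. Suppose that for every $\lambda\in\mathcal K$ at least $n(\lambda)$ of the means $\bar\chi_\alpha(\lambda)$ are positive. Then two kernel steps, of sizes $c$ and $2c$, produce a state that determines a ranking of overlap $4c$.*

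Lemmas 1–3 are proved in Appendix B.

## 3 Main results

**Theorem 1.** *For a support-preserving map $f:\mathcal P(\Omega)\to\mathcal P(\mathbb R^{d'})$, the following are equivalent.*

**(A)** *$f=f_G$ for a continuous in-context map $G$.*

**(T)** *There is a continuous transformer $T$ such that $f(\mu_\lambda)=T(\lambda)_\#\lambda$ for all $\lambda\in\mathcal K_{\rm pos}$.*

*If (A) holds, then $T$ can be chosen with depth $4$ and width at most $C(d+d')$, and with*
$$
T\big(\lambda,(x,\theta)\big)=G(\mu_\lambda,x)\qquad\text{for all }\lambda\in\mathcal K_{\rm pos},\ (x,\theta)\in\Omega\times\Theta. \tag{2}
$$
*The maps $F_0,\Gamma_1,F_1,\Gamma_2$ depend only on $\Omega$ and $d'$.*

For a $W_1$-continuous map, extended by $f(s\mu)=sf(\mu)$, [11, Theorem 1] states that (A) is equivalent to two conditions: (B1), that $f$ is support-preserving, and (B2), that the regular part of its derivative exists and is uniformly continuous. Our proofs do not use this result. Combined with Theorem 1, it says that a continuous support-preserving map is a continuous transformer exactly when it satisfies (B2).

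The next theorem uses no positional encoding. Networks acting on pairs of tokens have been considered, for example, in [5, 18].

**Theorem 2.** *(a) For every continuous $G:\mathcal P(\Omega)\times\Omega\to\mathbb R^{d'}$ there is a continuous transformer $T$ of depth $7$ and width at most $Cd(d^2+d')$ such that*
$$
T\big(\mu\otimes\mu,(x,y)\big)=G(\mu,x)\qquad\text{for all }\mu\in\mathcal P(\Omega),\ x,y\in\Omega.
$$

*(b) Let $\mathcal K\subset\mathcal P(\Omega)$ be compact. Suppose that there is a continuous $\ell:\Omega\to\mathbb R$ such that $\ell_\#\mu$ has no atoms for any $\mu\in\mathcal K$. Then every continuous $G:\mathcal K\times\Omega\to\mathbb R^{d'}$ is the restriction of a continuous transformer of depth $8$ and width at most $Cd(d+d')$.*

Part (b) covers every compact family of absolutely continuous measures, with $\ell$ a coordinate function. Its hypothesis is the measure-independent form of the level set condition in [13].

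**Corollary 1 (superposition theorem for measures).** *For each $d$ there is a finite expression, built from the coordinates of $x$ and of integration variables by*

- *addition,*
- *application of functions of one real variable, and*
- *integration with respect to $\mu$,*

*with the following property. For every continuous $G:\mathcal P(\Omega)\times\Omega\to\mathbb R$, the functions of one variable can be chosen continuous so that the expression equals $G(\mu,x)$ for all $\mu$ and $x$.*

Pooling alone does not give Theorem 1. We say that a head has *finite rank* if $e^{S(z,z')}$ is a finite sum $\sum_ja_j(z)b_j(z')$ of products of continuous functions. This includes mean-pooling and linear attention with any finite-dimensional continuous feature map.

**Proposition 1.** *Let $\Omega$ be infinite and $G(\mu,x)=\int e^{-|x-y|^2}d\mu(y)$. No continuous transformer whose heads all have finite rank satisfies (T) for $f_G$, whatever its depth and width.*

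The theorems and the corollary are proved in Appendix C, and the proposition in Appendix D. The proofs of the theorems rest on the two lemmas below.

### 3.1 Sketch of the proof: the encoder

For a state $z$ with range $Z$, define the bounded linear operator
$$
\mathsf E_z:C(Z)\to C(\mathcal K),\qquad \mathsf E_z\Phi=\overline{\Phi\circ z}.
$$
By (1), its range consists of the means of the scalar features determined by $z$. We call $z$ an *encoder* if this range contains closed unital subalgebras $\mathcal A_1\subset\mathcal A_2\subset\cdots$ of $C(\mathcal K)$ whose union is dense.

**Lemma 4.** *If a state determines a ranking of overlap $c$, then two kernel steps of size at most $Ccm$ turn it into an encoder.*

In the first step, each processor receives a few moments of the context. We then group the processors into dyadic blocks. In the second step, the processors of a block share out the Kolmogorov inner sums of all moments stored up to the end of the next block. A block can then output any continuous function of those moments, on the set where its own mass is bounded below. These functions form an ideal, and finite sums of the ideals give the algebras $\mathcal A_j$. The details are in Appendix B.4.

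### 3.2 Sketch of the proof: the decoder

**Lemma 5.** *Let $z$ be an encoder and let $G:\mathcal K\times P\to\mathbb R^{d'}$ be continuous. Then two kernel steps, of sizes $2d'$ and $d'$, produce a state whose last $d'$ coordinates are $G$.*

By density, $G=\sum_ig_i$, where each $g_i$ can be computed in one step. The corresponding kernels need not be summable, because the processors of a late block have very little mass. We therefore first transmit the attenuated sums $\sum_i\eta_ig_i$ over even and over odd $i$, and then amplify their tails.

To isolate the tail that starts at $i$, one subtracts the terms with indices $i-2,i-4,\dots$. These terms are chosen before the bound on $g_i$ is fixed. The cost of the subtraction is therefore known in advance, and $g_i$ can be made small enough to pay for it. The details are in Appendix B.5.

## 4 Vlasov flows

By [11, Proposition 2], the solution map of a nonlocal transport equation satisfies (A) under standard Lipschitz assumptions. The velocity there may depend nonlinearly on the measure. We show that, after adding finitely many coordinates, two-body interactions already generate the whole class. Consider
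$$
\partial_t\varrho_t+\operatorname{div}\Big(\varrho_t\int\mathsf F(t,\cdot,w')\,d\varrho_t(w')\Big)=0\qquad\text{on }[0,1]\times\mathbb R^D. \tag{3}
$$
A solution is a weakly continuous curve of probability measures that satisfies (3) in the sense of distributions.

**Corollary 2.** *Let $f$ satisfy (A). There are $D\le C(d+d')$ and a bounded continuous $\mathsf F$ with the following property. For every $\lambda\in\mathcal K_{\rm pos}$, equation (3) has exactly one solution with $\varrho_0=\lambda\otimes\delta_0$, and the marginal of $\varrho_1$ on the last $d'$ coordinates is $f(\mu_\lambda)$.*

*The same holds, with $D$ depending only on $d$ and $d'$ and with final marginal $f(\mu)$, for the initial data $\mu\otimes\mu\otimes\delta_0$, $\mu\in\mathcal P(\Omega)$. It also holds for the initial data $\mu\otimes\delta_0$, where $\mu$ ranges over a family as in Theorem 2(b).*

For finitely many tokens, (3) is a system of interacting particles. The representation is exact for every number of particles, as well as in the limit. The proof is in Appendix C.4.

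## 5 Conclusion and Discussion

Attention turns the tokens of a context into distributed storage whose capacity grows at the same rate as the dimension of the input. We have shown that this suffices to represent every continuous in-context map exactly, with a size that depends only on the token dimensions. As in Kolmogorov's theorem, the complexity of the map is absorbed by the functions in the representation, and we give no useful bound on their moduli of continuity.

Two questions remain open. The first is whether bilinear scores suffice. The second is whether Theorem 2(b) holds for $\mathcal K=\mathcal P(\Omega)$. A positive answer to the latter would need a different method, because $\mathcal P([0,1])$ has no ranking (Appendix D.2).

## A A summary of classical results

**Kolmogorov's theorem with Lipschitz inner functions** [19, 10, 16]. For every $n$ there are Lipschitz functions $\psi_{a,i}:[-1,1]\to\mathbb R$ such that every $g\in C([-1,1]^n)$ can be written, with continuous $\Phi_a$, as
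$$
g(y)=\sum_{a=1}^{2n+1}\Phi_a\Big(\sum_{i=1}^n\psi_{a,i}(y_i)\Big).
$$
We call the arguments of the $\Phi_a$ the *inner sums*.

**The Bartle–Graves theorem** [4, 21]. A bounded linear surjection between Banach spaces has a continuous, possibly nonlinear, right inverse $R$ with $\|Rg\|\le M\|g\|$ for some $M<\infty$.

**Covering dimension** [9]. Every open cover of an open subset of $\mathbb R^n$ is refined by a countable open cover in which each point lies in at most $n+1$ sets.

**The superposition principle** [1, Theorem 8.2.1]. A weakly continuous probability solution of a continuity equation with bounded Borel velocity is the family of time marginals of a probability measure on integral curves of that velocity.

We also use the Stone–Weierstrass theorem. By polynomial approximation, a closed unital subalgebra of $C(\mathcal K)$ that contains $g$ also contains $\phi\circ g$ for every continuous $\phi:\mathbb R\to\mathbb R$.

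## B Proofs of the lemmas

### B.1 Proof of Lemma 1

Choose $\epsilon_i>0$ with $\sum_i\epsilon_i\|\rho_i\|\|g_i\|<\infty$. In the notation of (1), put
$$
K_a(\xi,\xi')=\sum_i\epsilon_i\,i^{-a}\,\hat\rho_i(\xi)\,\hat g_i(\xi'),\qquad a=0,\dots,c-1.
$$
These series converge uniformly on $Z\times Z$, where $Z$ is the range of $z$, and we extend their sums continuously. The new coordinates of the state are $\sum_i\epsilon_ii^{-a}\rho_i\bar g_i$.

The value of $z$ gives the set $I=\{i:\rho_i>0\}$, which has at most $c$ elements. The Vandermonde matrix $(i^{-a})_{0\le a<c,\ i\in I}$ has independent columns. Hence the new coordinates give $\rho_i\bar g_i$ for $i\in I$. For $i\notin I$ this product is zero. ∎

### B.2 Proof of Lemma 2

(i) The first feed-forward map writes $(z,v,u\cdot v,0,\dots,0)$, and each head adds its output to a separate zero coordinate. We use $m+1$ heads with zero score to compute $\bar p$ and $\gamma=\overline{u\cdot v}$.

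Let $K$ be one component of the kernel, and let $j\le m'$. Put $k_j(\xi,\xi')=K(\xi,\xi')\hat u_j(\xi')$, and choose $\epsilon>0$ with $2\epsilon|k_j|\le1/2$ on $Z\times Z$. Evaluating $k_j$ at $(z(\lambda,p),z(\lambda,q))$, define
$$
a_j=\int k_j\,v_j(\lambda,q)\,d\lambda(q),\qquad b_j=\int k_j\,d\lambda(q).
$$
For $s\in\{\epsilon,2\epsilon\}$, take a head with value $v_j$ and with score $\log(1+sk_j)$, extended continuously from $Z\times Z$. Since $\bar v_j=0$, its output is
$$
o(s)=\frac{sa_j}{1+sb_j}.
$$
If $o(\epsilon)=0$, then $a_j=0$. Otherwise $1/o(\epsilon)-1/o(2\epsilon)=1/(2\epsilon a_j)$. So the output of the layer determines each $a_j$, and hence
$$
\sum_ja_j=\gamma(\lambda)\int K\big(z(\lambda,p),z(\lambda,q)\big)\,d\lambda(q).
$$
Where $\gamma\ne0$, this gives the integral. Where $\gamma=0$, we have $\lambda=\delta_{\bar p}$, so the output gives the point $(\lambda,p)$ itself.

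The output thus determines the new state, and (1) provides the second feed-forward map. We have used $2m'r+m+1$ heads, and $m\le n$.

(ii) Heads with zero score compute the two means. Put
$$
v(\lambda,p)=\big(p-\bar p,\ |p|^2-\overline{|p|^2}\big),\qquad \gamma(\lambda)=\min_{q\in P}|v(\lambda,q)|^2,\qquad u=\frac{\gamma v}{|v|^2},
$$
with $u=0$ where $v=0$. The bound $|u|\le\sqrt\gamma$ shows that $u$ is continuous. Both $u$ and $v$ are determined by the state, $\bar v=0$, and $u\cdot v=\gamma$. If $\gamma(\lambda)=0$, then $\overline{|p|^2}=|\bar p|^2$, so $\lambda$ is a Dirac mass. ∎

### B.3 Proof of Lemma 3

Rescale so that $\chi_\alpha\le1/2$, and let $N(\lambda)$ be the number of positive means $\bar\chi_\alpha(\lambda)$. Enumerate $\mathbb N^2$ as $(l_i,\alpha_i)_{i\ge1}$, and put
$$
\pi_i=\beta_{l_i}(\bar\chi_{\alpha_i}),\qquad \rho_i=\chi_{\alpha_i}\frac{\pi_i}{\bar\chi_{\alpha_i}},\qquad \Pi_i=\pi_1+\dots+\pi_i,\qquad \Pi_0=0.
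$$
We set $\rho_i=0$ where $\bar\chi_{\alpha_i}=0$. It is continuous because $\beta_{l_i}$ vanishes near zero. The sequence $(\rho_i)$ has overlap $2c$, and
$$
\bar\rho_i=\pi_i\le1,\qquad \sum_i\pi_i=N.
$$

By Lemma 1, a step of size $c$ gives a state that determines every $\chi_\alpha\bar\chi_\alpha$, and hence every $\rho_i$. Apply Lemma 1 again, to $(\rho_i)$ and $g_i=\rho_1+\dots+\rho_i$. This step has size $2c$. Wherever $\rho_i>0$, the resulting state gives both $\pi_i$ and $\Pi_i$. It therefore determines the features
$$
J_k=\sum_i\epsilon_i\,\rho_i\,\big|[\Pi_{i-1},\Pi_i]\cap[k-1,k]\big|,
$$
where $|\cdot|$ is length and the numbers $\epsilon_i>0$ satisfy $\sum_i\epsilon_i\|\rho_i\|<\infty$.

Each $i$ contributes to at most two values of $k$ at a given point, so the overlap is $4c$. The intervals $[\Pi_{i-1},\Pi_i]$ cover $[0,N)$ and do not extend beyond $N$. Hence $\bar J_k>0$ exactly when $k\le N$. ∎

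### B.4 Proof of Lemma 4

We need moments that identify a measure with $N$ atoms after $O(mN)$ evaluations. The dimension count below is the standard one behind the injectivity results of [2].

**Lemma 6.** *Let $r=8m+10$. There are polynomial maps $\varphi_k:\mathbb R^m\to\mathbb R^r$, $k\ge1$, such that the following holds for each $N\in\mathbb N\cup\{\infty\}$. Two compactly supported probability measures, each with at most $N$ support points, are equal if they give the same integral to $\varphi_k$ for all $k\le N$.*

*Proof.* Fix $n$, put $R=2n(m+1)+1$, and let $\mathcal V$ be the space of polynomials of degree less than $2n$. For $\xi=(a_i,x_i)_{i\le2n}\in\mathbb R^{2n(m+1)}$, define a functional on $\mathcal V$ by $L_\xi g=\sum_ia_ig(x_i)$. The set
$$
\{(\xi,g_1,\dots,g_R):\ L_\xi\ne0,\ L_\xi g_1=\dots=L_\xi g_R=0\}
$$
is a smooth manifold of dimension $\dim\mathcal V^R-1$. Its projection to $\mathcal V^R$ is therefore a null set, and we choose $(g_1,\dots,g_R)$ outside it.

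By Lagrange interpolation, the difference of two distinct measures with at most $n$ atoms acts on $\mathcal V$ as a nonzero $L_\xi$. So $g_1,\dots,g_R$ distinguish such measures.

For $j\ge0$ and $n=2^{j+2}$ we have $R\le2^j(8m+9)$. Place the corresponding polynomials among the first $8m+9$ components of the maps $\varphi_k$ with $2^j\le k<2^{j+1}$, and fill unused places with zero. Let the last components of the $\varphi_k$ list all monomials.

For finite $N$, use the $j$ with $2^{j+1}-1\le N<2^{j+2}-1$. For $N=\infty$, use the monomials. ∎

Now let $(J_k)$ be the ranking. Rescale so that $J_k\le1$ and $|\varphi_k\circ\varpi|\le1$ on $P$. Define continuous functions on $\mathcal K$ by
$$
w_k=\bar J_k,\qquad M_k=\overline{\varphi_k\circ\varpi},\qquad U_k=w_k^2\,(1,M_k)\in[-1,1]^{r+1}.
$$
The sequence $(U_k(\lambda))_k$ gives $N(\lambda)$ and the moments $M_k(\lambda)$ for $k\le N(\lambda)$. By Lemma 6 and the choice of $\varpi$, the functions $U_k$ separate the points of $\mathcal K$.

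**The first kernel step.** Apply Lemma 1 with $\rho_k=J_k$ and $g_k=(J_k,\varphi_k\circ\varpi)$. Wherever $J_k>0$, the new state $z_1$ gives $w_k$ and $M_k$.

Let $\psi$ be Lipschitz with $\psi(0)=0$. Then $|\psi(U_k)|=O(w_k^2)$. So the feature $J_k\psi(U_k)/w_k$, set to zero where $w_k=0$, is continuous. It is determined by $z_1$, and its mean is $\psi(U_k)$. Adding constants, we see that every finite sum
$$
\sum_k\psi_k(U_k),\qquad \psi_k\text{ Lipschitz}, \tag{4}
$$
is the mean of a feature determined by $z_1$.

**The second kernel step.** For $b\ge0$ put
$$
B_b=\{k:2^b\le k<2^{b+1}\},\qquad Y_b=(U_k)_{1\le k<2^{b+2}},\qquad w_b^*=w_{2^{b+1}-1}.
$$
Let $\mathcal C_b\subset C(\mathcal K)$ be the closed algebra of continuous functions of $Y_b$. These algebras increase with $b$, and $w_b^*\in\mathcal C_b$.

The vector $Y_b$ has $(r+1)(2^{b+2}-1)$ coordinates, so Kolmogorov's theorem uses at most $8(r+1)2^b$ inner sums for it. Distribute them among vectors $s_k:\mathcal K\to\mathbb R^{8(r+1)}$, $k\in B_b$. Then every $g\in\mathcal C_b$ has the form
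$$
g=\sum_{k\in B_b}\Phi_k(s_k),\qquad \Phi_k\text{ continuous}. \tag{5}
$$

The components of $s_k$ have the form (4), and $w_b^*$ is the mean of $J_{2^{b+1}-1}$. A second application of Lemma 1 therefore gives a state $z_2$ that determines $J_ks_k$ and $J_kw_b^*$ for all $b$ and all $k\in B_b$. Both steps have size at most $Ccm$. We show that $z_2$ is an encoder.

**Ideals in the range.** For $\epsilon>0$, let $\mathcal I_{b,\epsilon}$ be the closed ideal of $\mathcal C_b$ consisting of the functions that vanish on $\{w_b^*\le\epsilon\}$. Take a continuous function $\vartheta$ that is $0$ on $[0,\epsilon/2]$ and $1$ on $[\epsilon,\infty)$. If $g\in\mathcal I_{b,\epsilon}$ is written as in (5), then $g=\vartheta(w_b^*)g$ is the mean of
$$
\sum_{k\in B_b}J_k\,\frac{\vartheta(w_b^*)}{w_k}\,\Phi_k(s_k),
$$
where the quotient is zero on $\{w_b^*\le\epsilon/2\}$.

This feature is continuous because, by Definition 4, $w_k>0$ on $\{w_b^*\ge\epsilon/2\}$ for $k\in B_b$. It is determined by $z_2$. Thus $\mathcal I_{b,\epsilon}$ lies in the range of $\mathsf E_{z_2}$, and so do the increasing spaces
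$$
\mathcal A_j=\mathbb R+\mathcal I_{0,1/j}+\dots+\mathcal I_{j,1/j},\qquad j\ge1.
$$

**Each $\mathcal A_j$ is a closed algebra.** By induction, it suffices to show that $\mathcal B+\mathcal I_{b,\epsilon}$ is a closed algebra whenever $\mathcal B$ is a closed unital subalgebra of $\mathcal C_b$. This is a commutative case of a standard fact [7], and we recall the argument.

The sum is an algebra because $\mathcal I_{b,\epsilon}$ is an ideal. Let $g=g'+g''$ with $g'\in\mathcal B$ and $g''\in\mathcal I_{b,\epsilon}$. Truncating $g'$ at $\pm\|g\|$ keeps it in $\mathcal B$ and does not change it on $\{w_b^*\le\epsilon\}$. So we may assume that $\|g'\|\le\|g\|$ and $\|g''\|\le2\|g\|$. Every absolutely convergent series in $\mathcal B+\mathcal I_{b,\epsilon}$ then has its sum in that space, which proves closedness.

**The union is dense.** Let $\lambda\ne\lambda'$, and let $b$ be the least index with $Y_b(\lambda)\ne Y_b(\lambda')$.

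Suppose that $w_b^*$ vanishes at both points. Then $b\ge1$, since $w_0^*=w_1>0$. The functions $U_k$ with $k\ge2^{b+1}$ vanish at both points, and those with $k<2^{b+1}$ agree there by the minimality of $b$. This contradicts $Y_b(\lambda)\ne Y_b(\lambda')$.

We may therefore assume that $w_b^*(\lambda)>1/j$ for some $j>b$. The function
$$
(w_b^*-1/j)_+\,|Y_b-Y_b(\lambda')|
$$
belongs to $\mathcal A_j$, vanishes at $\lambda'$, and is positive at $\lambda$. The Stone–Weierstrass theorem completes the proof. ∎

### B.5 Proof of Lemma 5

The components of $G$ can be treated in parallel, so let $d'=1$.

The restriction of $\mathsf E_z$ to $\mathsf E_z^{-1}(\mathcal A_j)$ is a bounded surjection from a Banach space onto the Banach space $\mathcal A_j$. Let $R_j$ be a Bartle–Graves right inverse, with $\|R_jg\|\le\Lambda_j\|g\|$ and $\Lambda_j\ge1$.

Let $Y$ be a metric space. We say that a bounded continuous function $g$ on $\mathcal K\times Y$ has *level $j$* if $g(\cdot,y)\in\mathcal A_j$ for all $y$. In that case the function $\tilde g(y,\cdot)=R_jg(\cdot,y)$ is continuous on $Y\times Z$, and
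$$
g(\lambda,y)=\int\tilde g\big(y,z(\lambda,q)\big)\,d\lambda(q),\qquad \|\tilde g\|\le\Lambda_j\|g\|. \tag{6}
$$
By the Stone–Weierstrass theorem, the functions of finite level are dense in $C(\mathcal K\times P)$.

**A series for $G$.** Put $G_0=0$, $j_0=1$, $\delta_1=\|G\|+2$ and $\delta_2=1$. For $i=1,2,\dots$ in turn, choose $G_i$ of some level $j_i\ge j_{i-1}$ with $\|G-G_i\|\le\delta_{i+1}/2$, and then put
$$
\delta_{i+2}=\min\big\{\delta_{i+1}/2,\ 2^{-i}/\Lambda_{j_i}\big\}. \tag{7}
$$
The differences $g_i=G_i-G_{i-1}$ have level $j_i$ and satisfy $\|g_i\|\le\delta_i$ and $\sum_ig_i=G$.

**The first kernel step.** Choose a decreasing sequence $\eta_i>0$ with $\sum_i\eta_i\Lambda_{j_i}\delta_i<\infty$. All congruences below are modulo $2$, and so is the subscript of a vector in $\mathbb R^2$. Define $A=(A_0,A_1)$ by
$$
A_\nu=\sum_{i\equiv\nu}\eta_ig_i.
$$
By (6), the series $\sum_{i\equiv\nu}\eta_i\tilde g_i$ converge uniformly on $P\times Z$. With their sums as the kernel, one step of size $2$ appends $A$ to the state.

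**The second kernel step.** Put
$$
Q_i=\sum_{l<i,\ l\equiv i}\eta_lg_l.
$$
Then $Q_1=Q_2=0$, and $Q_i$ has level $j_{i-2}$ for $i\ge3$. Moreover,
$$
A_i-Q_i=\sum_{l\ge i,\ l\equiv i}\eta_lg_l,\qquad \|A_i-Q_i\|\le2\eta_i\delta_i. \tag{8}
$$
Let $\kappa_i=1/\eta_i$ for $i=1,2$, and $\kappa_i=1/\eta_i-1/\eta_{i-2}$ for $i\ge3$. Let $\operatorname{tr}_i:\mathbb R\to\mathbb R$ be truncation at $\pm2\eta_i\delta_i$. For $a\in\mathbb R^2$ define
$$
h_i(\lambda,p,a)=\kappa_i\operatorname{tr}_i\big(a_i-Q_i(\lambda,p)\big).
$$
We regard $(p,a)$ as the parameter $y$. The functions $h_1$ and $h_2$ do not depend on $\lambda$, so they have level $1$. For $i\ge3$, the function $h_i$ has level $j_{i-2}$ and $\|h_i\|\le2\delta_i$. By (6) and (7),
$$
\|\tilde h_i\|\le2\delta_i\Lambda_{j_{i-2}}\le2^{3-i}\qquad(i\ge3).
$$
Hence $\Xi=\sum_i\tilde h_i$ is continuous on $P\times\mathbb R^2\times Z$.

By (8), no truncation is active when $a=A(\lambda,p)$. Therefore, at every point $(\lambda,p)$,
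$$
\begin{aligned}
\int\Xi\big(p,A(\lambda,p),z(\lambda,q)\big)\,d\lambda(q)
&=\sum_i\kappa_i\sum_{l\ge i,\ l\equiv i}\eta_lg_l\\
&=\sum_l\eta_lg_l\sum_{i\le l,\ i\equiv l}\kappa_i
=\sum_lg_l=G.
\end{aligned}
$$
The double series converges absolutely, since $\kappa_i\ge0$ and $\sum_l\|g_l\|<\infty$. The left side is the new coordinate of a kernel step of size $1$ on the state $(z,A)$. ∎

## C Proofs of the main results

### C.1 Theorem 1: (A) implies (T)

Take $P=\Omega\times\Theta$ and $\mathcal K=\mathcal K_{\rm pos}$, and start from the state $p=(x,t,\tau)$. The points of $\Theta$ with $\tau>0$ are isolated. Hence the following features are continuous:
$$
u=v=\mathbf 1_{\{\tau<1\}}(\cos2\pi t,\ \sin2\pi t),\qquad J_k=\beta_k(t)+\tau\,\mathbf 1_{\{t=k\tau\}}.
$$

We have $\bar v=0$ on $\mathcal K$. Also, $u\cdot v=1$ on the support of every context except a sequence of length one, which is a Dirac mass. So the state is balanced of order $2$.

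The sequence $(J_k)$ has overlap $3$. For a mean-field context, all $\bar J_k$ are positive. For a sequence of length $n$, the second term of $J_k$ has positive mean exactly when $k\le n$. The first term can have positive mean only if $1/n<2^{1-k}$, which forces $k<n$. So $(J_k)$ is a ranking.

Lemmas 4 and 5 now give four kernel steps, of size at most $C(d+d')$, that compute the continuous function $(\lambda,p)\mapsto G(\mu_\lambda,x)$. The first two do not involve $G$. Lemma 2(i) turns each step into an attention layer. We merge consecutive feed-forward maps, pad the layers to a common width, and project onto the last $d'$ coordinates. This gives (2), and hence (T). ∎

The same proof applies to every continuous function on $\mathcal K_{\rm pos}\times P$. It therefore also covers in-context maps that depend on the order of the tokens.

### C.2 Theorem 1: (T) implies (A)

The function
$$
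\tilde G(\mu,x,t)=T\big(\mu\otimes\sigma,(x,t,0)\big)
$$
is continuous on $\mathcal P(\Omega)\times\Omega\times[0,1]$.

Let $\mu$ be an empirical measure and $x$ one of its atoms. By (T), the connected set $\tilde G(\mu,x,[0,1])$ lies in $\operatorname{supp}f(\mu)$. This support is finite because $f$ is support-preserving. So $\tilde G(\mu,x,t)$ does not depend on $t$.

Such pairs $(\mu,x)$ are dense in $\mathcal P(\Omega)\times\Omega$. Hence $\tilde G(\mu,x,t)=G(\mu,x)$ everywhere, for a continuous $G$. Applying (T) to $\mu\otimes\sigma$ gives $f=f_G$. ∎

### C.3 Proof of Theorem 2 and Corollary 1

**Part (a).** Take $P=\Omega^2$, $\mathcal K=\{\mu\otimes\mu:\mu\in\mathcal P(\Omega)\}$ and $\varpi(x,y)=(x,0)$. Then $n(\mu\otimes\mu)=\#\operatorname{supp}\mu$.

We use a cover in the spirit of the well-separated pairs of [6]. The open set $\{(x,y)\in\mathbb R^{2d}:x\ne y\}$ is covered by the products of open balls
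$$
B\big(x,|x-y|/5\big)\times B\big(y,|x-y|/5\big).
$$
Choose a countable open refinement $(O_\alpha)$ in which each point lies in at most $2d+1$ sets. If $(x,y)$ and $(x',y')$ belong to the same $O_\alpha$, then
$$
|x-x'|<|x-y|\qquad\text{and}\qquad|y-y'|<|x-y|. \tag{9}
$$

We claim that, for a nonempty finite set $X\subset\mathbb R^d$, the product $X^2$ meets at least $\#X-1$ of the sets $O_\alpha$. Suppose $\#X\ge2$. Choose a closest pair of distinct points $x,y\in X$ and a set $O_\alpha\ni(x,y)$. By (9), this set contains no other point of $X^2$. In particular it misses $(X\setminus\{x\})^2$, and the claim follows by induction.

Let $(\chi_\alpha)$ consist of the constant $1$ and the distance functions to the complements of the $O_\alpha$. This sequence has overlap $2d+2$. An open set that meets $(\operatorname{supp}\mu)^2$ has positive measure under $\mu\otimes\mu$. Applying the claim to finite subsets of $\operatorname{supp}\mu$, we find that at least $\#\operatorname{supp}\mu$ of the means $\bar\chi_\alpha$ are positive.

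Lemmas 3, 4 and 5 now compute $G(\mu,x)$ in six kernel steps of size at most $C(d^2+d')$. We precede them by the layer of Lemma 2(ii), which makes the state balanced of order $2d+1$. Lemma 2(i) then gives depth $7$ and the stated width.

**Part (b).** Take $P=\Omega$. One kernel step appends the feature
$$
\zeta(\mu,x)=\int\big(\ell(x)-\ell(y)\big)_+\,d\mu(y).
$$
Fix $\mu\in\mathcal K$, and let $a$ be the minimum of $\ell$ on $\operatorname{supp}\mu$. If $\ell(x)>a$, then $0<\zeta(\mu,x)\le\ell(x)-a$.

The point $a$ lies in the support of $\ell_\#\mu$ and is not an atom, so it is not isolated in that support. Thus $\zeta(\mu,\cdot)$ takes arbitrarily small positive values on $\operatorname{supp}\mu$. The features $\chi_\alpha=\beta_\alpha(\zeta)$ have overlap $2$, and infinitely many of them have positive mean at each $\mu\in\mathcal K$.

Lemmas 3, 4 and 5 compute $G$ in six further steps of size at most $C(d+d')$. Lemma 2 gives depth $1+1+6=8$ and the stated width. ∎

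**Corollary 1.** Take the six kernel steps of part (a) with $d'=1$, and evaluate the last coordinate of the final state at $(x,x)$. This writes $G(\mu,x)$ in terms of six levels of double integrals against $\mu$ and finitely many continuous functions. The number of these functions, and the number of variables of each, depend only on $d$. Their arguments range over compact sets. Replace each of them by its Kolmogorov representation on a cube containing that set. ∎

### C.4 Proof of Corollary 2

In each of the three settings, we have computed $G$ from the state $p$ by kernel steps $K_1,\dots,K_L$. Only the values of the kernels on compact sets matter, so we may take them bounded.

Write $w=(w_0,\dots,w_L)\in\mathbb R^D$, where $w_0=p$ and $w_j$ holds the coordinates appended in step $j$. Let $\omega_j$ be continuous, supported in $[(j-1)/L,j/L]$, and of integral one. Define the blocks of $\mathsf F$ by
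$$
\mathsf F_0=0,\qquad \mathsf F_j(t,w,w')=\omega_j(t)\,K_j(w_{<j},w'_{<j}).
$$

The velocity of any solution is bounded and continuous, so the superposition principle applies. During the $j$-th time interval, only $w_j$ moves along an integral curve. Hence $w_{<j}$ and its distribution are constant on this interval, and
$$
w_j(t)=\Big(\int_0^t\omega_j\Big)\int K_j(w_{<j},w'_{<j})\,d\varrho_{(j-1)/L}(w').
$$
By induction on $j$, this formula determines the solution, and conversely it defines one. At time $j/L$ it has carried out the first $j$ kernel steps. At time $1$ the block $w_L$ therefore equals $G$, and its distribution is the required value of $f$. ∎

## D Two obstructions

### D.1 Proof of Proposition 1

Suppose that such a transformer $T$ exists. By Appendix C.2, the function $G'(\mu,x)=T(\mu\otimes\sigma,(x,0,0))$ is continuous and $f_{G'}=f_G$.

As in [11], consider a measure $\mu=\sum_ia_i\delta_{x_i}$ with distinct atoms, whose weights have distinct subset sums. The mass $f_G(\mu)(\{y\})$ identifies the set of atoms that are sent to $y$. So $G'(\mu,x_i)=G(\mu,x_i)$ for all $i$. These pairs $(\mu,x_i)$ are dense, and hence $G'=G$.

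A finite-rank head uses the context only through the finitely many integrals of $b_j(z)$ and $b_j(z)Vz$; this is the factorization underlying linear attention [17]. Collect these numbers over all heads and layers, for the input $\mu\otimes\sigma$. We obtain a continuous map $\mathsf m:\mathcal P(\Omega)\to\mathbb R^k$. By induction over the layers, $G(\mu,\cdot)$ depends only on $\mathsf m(\mu)$.

If $G(\mu,\cdot)=G(\mu',\cdot)$ on $\Omega$, then
$$
\iint e^{-|x-y|^2}\,d(\mu-\mu')(x)\,d(\mu-\mu')(y)=0.
$$
Since the Gaussian has a positive Fourier transform, this gives $\mu=\mu'$. Thus $\mathsf m$ is injective. But $\mathcal P(\Omega)$ contains a simplex of dimension $k+1$, which contradicts invariance of domain [14]. ∎

### D.2 The space $\mathcal P([0,1])$ has no ranking

Suppose that $(J_k)$ is a ranking of overlap $c$ for $P=[0,1]$ and $\mathcal K=\mathcal P(P)$. Consider probability measures $\mu$ that are the sum of a finitely supported measure and Lebesgue measure on a nondegenerate closed interval $I$. We start with $I=[0,1]$ and $j=0$.

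Assume that $j$ of the functions $J_k(\mu,\cdot)$ are positive throughout $I$. All the means $\bar J_k(\mu)$ are positive, and only finitely many $J_k(\mu,\cdot)$ are nonzero at an atom. So a further one is positive throughout a nondegenerate closed interval $I'\subset I$.

Replace Lebesgue measure on $I\setminus I'$ by a sufficiently close finitely supported measure of the same mass. By uniform continuity, all $j+1$ functions remain positive throughout $I'$ for the new measure. After $c+1$ rounds, this contradicts the bound on the overlap. ∎
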